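# Resource Allocation with Dedicated Channels and Harvested Energy: A Logarithmic Loss Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers one energy harvesting base station that must serve as many users as possible before their deadlines, in a frame of $T$ slots, when every user has its own channel. This is the only multichannel case that Mlika, Driouch and Ajib classify as polynomially solvable. First, we show that, unless P = NP, no polynomial-time algorithm comes within an additive constant of the optimum. Under the Gap Exponential Time Hypothesis (Gap-ETH), none comes within $o(\log T)$. Next, we give a polynomial-time algorithm that loses at most $14(1+\log_2T)$ users. Hence, under Gap-ETH, the best additive error has order exactly $\log T$. Finally, the results are transferred to the classical problem of minimizing the number of late jobs with preemption on identical machines.

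**Index Terms:** Energy harvesting, deadline scheduling, additive approximation, hardness of approximation.

## I. Introduction

An energy harvesting base station (EBS) in a dense cellular network shares two resources among its users: channels and battery. Mlika, Driouch and Ajib [1] model this as the resource allocation problem with energy and deadline constraints (*RAED*). They solve it optimally for one channel and one EBS, and prove it NP-hard for several channels or several EBSs. In their hard instances energy is plentiful, so the difficulty comes from packing users into channels.

It is natural to expect the difficulty to vanish when every user has its own channel. A remark in [1, Sec. III-B] states that this case reduces to the single channel case and is solvable in polynomial time. We call it *RAED-DCSB* (dedicated channels, single EBS). The reduction overlooks that simultaneous transmissions draw on the same battery. We show that this coupling alone makes the problem hard, and we quantify the resulting loss.

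### A. Related Work

With a constant harvesting rate, *RAED-DCSB* is the scheduling problem $P|pmtn|\sum U_j$ (Section V). Lawler [2] proved that problem NP-hard for numbers written in binary. This leaves room for an exact algorithm that is polynomial in $T$, which is the notion of efficiency used in [1]. Karakostas and Kolliopoulos [3] record the existence of such an algorithm as open. Strong NP-hardness is known for weighted jobs of equal length [4] and for unrelated machines [5].

On the algorithmic side, Bansal and Batra [6], improving on Moseley [7], approximate the number of late jobs within a constant factor. We know of no earlier additive guarantee of logarithmic order, nor of a logarithmic additive lower bound.

Several of our tools are classical. Storing Boolean variables as digits comes from reductions to subset sum. Testing an integer by approximate congruences is in the spirit of Lagarias [8]. Amplifying a gap with scaled copies is folklore. One rounding step is the argument of Bárány and Grinberg [9].

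### B. Contributions

- Under Gap-ETH, we prove that no polynomial-time algorithm for *RAED-DCSB* has additive error $o(\log T)$. This is the main result.
- We exclude error $o(\log T/\log\log T)$ under the Exponential Time Hypothesis (ETH), and constant error if P ≠ NP.
- We give a polynomial-time algorithm with error at most $14(1+\log\Delta)$, where $\Delta\le T$ is the ratio of the longest request to the shortest.
- We transfer these results, under the same hypotheses, to $P|pmtn|\sum U_j$.

### C. Organization

Section II gives the model. Section III formulates the problem and proves the lower bounds. Section IV gives the algorithm, Section V treats constant harvesting rates, and Section VI concludes.

## II. System Model

There are $U$ users, $T$ slots and one EBS with an unlimited, initially empty battery. User $u$ is *served* if it receives $\nu_u$ slots on its own channel by its deadline $d_u$, where $1\le\nu_u\le d_u\le T$. Any such values arise in the radio model of [1] with $U$ identical channels and suitable request sizes.

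Each transmission costs one unit of energy per slot. The EBS harvests a known integer amount $A_t\ge0$ at the start of slot $t$. The energy spent in slots $1,\dots,t$ may not exceed $\Gamma(t)=A_1+\dots+A_t$.

Let OPT be the largest number of users that can be served. An algorithm has *error* at most $\mathcal E$ if it always serves at least $\mathrm{OPT}-\mathcal E$ users. The *size* of an instance is $R=U+T+\Gamma(T)$, so our lower bounds hold even for unary input. Algorithms are deterministic and logarithms are in base 2.

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

Let $r_u=d_u-\nu_u$ and $e_u(t)=\min\{\nu_u,(t-r_u)^+\}$.

**Lemma 1.** *A set $\mathcal S$ of users can be served if and only if*
$$\sum_{u\in\mathcal S}e_u(t)\le\Gamma(t),\qquad t=1,\dots,T.\tag{1}$$

*Proof.* A served user must receive at least $e_u(t)$ of the first $t$ slots. Serving it in slots $r_u+1,\dots,d_u$ gives it exactly that many, for every $t$. ∎

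### B. Hypotheses and Summary

ETH implies that 3SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ [10]. Let $\mathrm{unsat}(\Phi)$ be the least number of clauses of $\Phi$ falsified by a truth assignment. We use Gap-ETH [11], [12] in the following form. There are $\gamma,\delta>0$ such that no $O(2^{\delta M})$-time algorithm distinguishes $\mathrm{unsat}(\Phi)=0$ from $\mathrm{unsat}(\Phi)\ge\gamma M$, for 3-CNF formulas $\Phi$ with $M$ clauses.

**Table I. Additive error in polynomial time**

| Error | Status | Result |
|---|---|---|
| $O(1)$ | impossible if P ≠ NP | Theorem 2 |
| $o(\log T/\log\log T)$ | impossible under ETH | Theorem 2 |
| $o(\log T)$ | impossible under Gap-ETH | Theorem 1 |
| $14(1+\log T)$ | achievable | Theorem 3 |

The reduction has two steps. The first shows that the inequalities (1) can enforce a system of equations, with a loss proportional to the total violation. The second encodes a formula in such a system.

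### C. From Interval Systems to *RAED-DCSB*

**Definition 1 (An interval system).** An interval system has positive integers $L,Q,X$, and a partition of $(0,X]$ into $N$ consecutive half-open *windows* with integer endpoints. It also has finitely many integer variables. Each variable $v$ has

- a range $[l_v,l'_v]$ with integer ends and $l_v\le0$; and
- a *position* $\pi_v\in[0,X-L]$ that is a multiple of $1/Q$.

An *assignment* gives each variable a value in its range. Its *profile* is
$$n(x)=\sum_v v\cdot\mathbf 1[\pi_v<x\le\pi_v+L].$$
The *residual* $W_i$ is the integral of $n$ over window $i$. The *total residual* is $E=\sum_i|W_i|$.

**Lemma 2.** *Given an interval system and a rational $\eta\in(0,1]$, let $U^\star=-\sum_vl_v$. One can construct an instance of RAED-DCSB with*
$$U=\sum_v(l'_v-l_v),\qquad T\le XQNe^{\eta N},\qquad\Gamma(T)\le U^\star T,$$
*such that:*

*(i) if some assignment has $E=0$, then $\mathrm{OPT}\ge U^\star$;*

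*(ii) if every assignment has $E\ge E_0$, then $\mathrm{OPT}\le U^\star-\eta E_0/(4L)$.*

*Proof.* Let $b_1=1$, $b_{i+1}=\lceil(1+\eta)b_i\rceil$ and $a_i=Qb_i$. By induction, $b_i\le i(1+\eta)^{i-1}$. Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $a_i$ on window $i$. It maps multiples of $1/Q$ to integers. Put $T=\psi(X)$, and call the image of window $i$ *period* $i$.

For each variable $v$, create $l'_v-l_v$ users with $r_u=\psi(\pi_v)$ and $d_u=\psi(\pi_v+L)$. Let $\omega_{v,i}$ be the length of the part of $(\pi_v,\pi_v+L]$ in window $i$. The EBS harvests $-a_i\sum_vl_v\omega_{v,i}$ in the first slot of period $i$, and nothing in its other slots. This amount is a nonnegative integer, and the size bounds follow.

A set $\mathcal S$ of users defines an assignment, in which $v$ equals $l_v$ plus the number of its users in $\mathcal S$. Every assignment arises in this way, and
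$$U^\star-|\mathcal S|=-\sum_vv=-\frac1L\sum_iW_i.\tag{2}$$
Over period $i$, the left side of (1) grows by $a_i\sum_v(v-l_v)\omega_{v,i}$. The slack of (1) at the end of that period is therefore
$$\sigma_i=-\sum_{j\le i}a_jW_j.$$
Since $\Gamma$ is constant within a period, $\mathcal S$ can be served if and only if all $\sigma_i\ge0$. Together with (2), this proves (i).

Now suppose all $\sigma_i\ge0$, and put $\sigma_0=0$. From $W_i=(\sigma_{i-1}-\sigma_i)/a_i$ and the monotonicity of $a_i$, we get $E\le2\sum_i\sigma_i/a_i$. Summation by parts gives
$$-\sum_iW_i=\sum_{i<N}\sigma_i\Big(\frac1{a_i}-\frac1{a_{i+1}}\Big)+\frac{\sigma_N}{a_N}\ge\frac\eta2\sum_i\frac{\sigma_i}{a_i}\ge\frac{\eta E}4.$$
Together with (2), this proves (ii). ∎

### D. From 3SAT to Interval Systems

Let $\Phi$ have $M$ nonempty clauses, each on at most three distinct variables. Fix an integer $m\ge3$.

We store a truth assignment in the digits of $m$ large integers, called *registers*, which are copied along the axis. The digits are so heavy that a small total residual cannot corrupt them. Each clause is then tested by a small carry that passes through all registers.

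#### 1) Description of the system

Put
$$\ell=\Big\lceil\frac{3M}{m-2}\Big\rceil,\quad D_i=6M\cdot700^i,\quad D=D_\ell,\quad H=5m^2D,\quad L=2m+1,\quad Q=16D.$$
Name the Boolean variables $\xi_{j,i}$, with $1\le j\le m-2$ and $1\le i\le\ell$.

A *test* consists of a linear form $\sum\kappa_{j,i}\xi_{j,i}$ and a range. Each clause has its own tests, of two kinds:

- a *bit test* for each of its variables, whose form is that variable and whose range is $[0,1]$;
- one *clause test*, whose form is the sum of its negated variables minus the sum of its unnegated ones. The range is $[-3,b-1]$, where $b$ is the number of negated variables.

On Boolean values, the clause form lies in its range exactly when the clause is true. Number the tests $1,\dots,K$, where $K\le4M$.

The axis consists of *rounds* $(qL,(q+1)L]$, for $q=0,\dots,2K+1$. The first and last rounds are single windows. Every other round is divided into $L$ unit windows.

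For $0\le k\le K$ and $1\le j\le m$, there is a register variable $z_{k,j}$ with position $2kL+2j-\frac12$ and range $[-H,H]$.

Each test $k$ also has its own *work variables*. For $1\le j\le m$, let
$$\alpha_j=\sum_i\kappa_{j,i}/D_i,\qquad o_j=2j-\tfrac12-\alpha_j/16,$$
with $\alpha_{m-1}=\alpha_m=0$. Note that $D\alpha_j$ is an integer and $|\alpha_j|\le1/(1400M)$. The work variables are listed below, with positions measured from $(2k-1)L$.

| Variable | Position | Range |
|---|---|---|
| $h_j$ | $o_j$ | $[-H,H]$ |
| $f_j$ | $o_j+1/(16D)$ | $[-D/100,D/100]$ |
| $g_j$ | $o_j+7/16$ | $[-H,H]$ |
| $w_j$, $j<m$ | $2j+1/2$ | $[-6,6]$ |
| $w_m$ | $2m$ | the range of the test |

#### 2) The residuals

Fix a test $k$. Number the windows of round $2k-1$ from $1$ to $L$, and let $c_i=n((2k-1)L+i)$, which is an integer. In this round the profile jumps by $-z_{k-1,j}$ at $2j-\frac12$, and by the value of each work variable at its position. The jumps of $h_j,f_j,g_j$ lie inside window $2j$.

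Integrating over the odd windows gives
$$\begin{aligned}&W_1=c_1=c_0,\qquad W_L=c_L=c_{2m}+w_m,\\&W_{2j+1}=c_{2j}+w_j/2,\qquad c_{2j+1}=c_{2j}+w_j\qquad(1\le j<m).\end{aligned}\tag{3}$$
For the even windows, put $y_j=h_j+f_j+g_j$. Then
$$\begin{aligned}y_j&=z_{k-1,j}+c_{2j}-c_{2j-1},\\16W_{2j}&=8(c_{2j-1}+c_{2j})+\alpha_jy_j-7g_j-f_j/D.\end{aligned}\tag{4}$$

For $\zeta\in(0,L]$, the interval of each work variable of test $k$ contains exactly one of the points $(2k-1)L+\zeta$ and $2kL+\zeta$. These variables sum to $c_L$, and $\sum_jz_{k-1,j}=c_0$. Hence
$$n((2k-1)L+\zeta)+n(2kL+\zeta)=c_0+c_L+\sum_{j:\,2j-1/2<\zeta}(z_{k,j}-z_{k-1,j}).\tag{5}$$

#### 3) Correctness

**Lemma 3.** *If $\Phi$ is satisfiable, then some assignment has $E=0$.*

*Proof.* Let $\xi$ satisfy $\Phi$. Put $z_j=\sum_i\xi_{j,i}D_i$ for $j\le m-2$, and
$$z_{m-1}=-\sum_{j\le m-2}(m-j)z_j,\qquad z_m=\sum_{j\le m-2}(m-1-j)z_j.$$
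Then $|z_j|\le2m^2D$ and $\sum_jz_j=\sum_jjz_j=0$. Set $z_{k,j}=z_j$ for all $k$. The first and last windows have residuals $\sum_jz_j(L-2j+\frac12)$ and $\sum_jz_j(2j-\frac12)$, which both vanish. Also $c_0=0$ for every test.

Fix a test. Let $s_j=\sum_i\kappa_{j,i}\xi_{j,i}$, with $s_{m-1}=s_m=0$. Let $S_j=s_1+\dots+s_j$, so that $S_0=0$ and $|S_j|\le3$. Set $w_j=2S_j$ for $j<m$ and $w_m=S_m$. These values are in range.

We will choose $h_j,f_j,g_j$ with sum $y_j=z_j-S_j-S_{j-1}$. By induction this gives $c_{2j-1}=S_{j-1}$ and $c_{2j}=-S_j$. So $c_L=0$ and all residuals in (3) vanish.

Since $7$ divides $700$, the number $z_j/D_i$ is within $1/699$ of $\xi_{j,i}+7\mathbb Z$ for $j\le m-2$. Thus, for every $j$, we can write $\alpha_jy_j=s_j+7q+\rho$ with $q$ an integer and
$$|\rho|\le3/699+6/1400<1/100.$$
Moreover $D\rho$ is an integer. Set $g_j=q-s_j$, $f_j=D\rho$ and $h_j=y_j-f_j-g_j$. Then (4) gives
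$$16W_{2j}=-8s_j+(s_j+7q+\rho)-7(q-s_j)-\rho=0.$$
These values are in range, because $|y_j|\le3m^2D$ and $|g_j|\le m^2D$.

Finally, the right side of (5) is zero, so the residuals of round $2k$ vanish as well. ∎

**Lemma 4.** *Every assignment has $E\ge\mathrm{unsat}(\Phi)/200$.*

*Proof.* We may assume $E\le M$. Integrate (5) over windows $2j+1$ and $2j-1$, and subtract. This expresses $z_{k,j}-z_{k-1,j}$ as a signed sum of four residuals of rounds $2k-1$ and $2k$. Summing over tests gives
$$|z_{k,j}-z_{0,j}|\le E\le M\qquad\text{for all }k,j.\tag{6}$$

Let $\|x\|$ be the distance from $x$ to $7\mathbb Z$. Define a truth assignment by setting $\xi_{j,i}=1$ if $\|z_{0,j}/D_i-1\|\le1/10$, and $\xi_{j,i}=0$ otherwise.

Call test $k$ *clean* if every residual of round $2k-1$ has absolute value at most $1/200$. In a clean test the residuals in (3) are zero, because they are multiples of $1/2$. Put $S_0=0$ and $S_j=-c_{2j}$. By (3), we have $c_{2j-1}=S_{j-1}$ and $|S_j|\le3$, and $S_m$ lies in the range of the test.

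By (4) and (6), $|y_j-z_{0,j}|\le M+6$. Reading (4) modulo 7 then gives
$$\|\alpha_jz_{0,j}-(S_j-S_{j-1})\|\le\frac{16}{200}+\frac1{100}+\frac{M+6}{1400M}<\frac1{10}.\tag{7}$$

Consider a clause all of whose tests are clean. We show that $\xi$ satisfies it.

- In the bit test of $\xi_{j,i}$, we have $\alpha_{j'}=0$ for $j'\ne j$. By (7), the integers $S_{j'}-S_{j'-1}$ are multiples of 7. Hence $\|z_{0,j}/D_i-S_m\|<1/10$ with $S_m\in\{0,1\}$. By the definition of $\xi$, this means $\|z_{0,j}/D_i-\xi_{j,i}\|<1/10$.
- In the clause test, let $s_j=\sum_i\kappa_{j,i}\xi_{j,i}$. The previous item gives $\|\alpha_jz_{0,j}-s_j\|<3/10$. By (7), the integer $S_j-S_{j-1}-s_j$ is a multiple of 7. Thus $S_m\equiv\sum_js_j\pmod7$. Both sides lie in $[-3,3]$, so they are equal, and the clause form lies in its range.

Every falsified clause therefore has a test that is not clean. Distinct tests use distinct windows, and the lemma follows. ∎

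### E. Lower Bounds

**Lemma 5.** *There is an absolute constant $\beta$ with the following property. From $\Phi$ and $m\ge3$ one can compute an instance of RAED-DCSB and an integer $U^\star$ such that*
$$\mathrm{OPT}\le U^\star-\frac{\mathrm{unsat}(\Phi)}{2400\,m^3},$$
*with $\mathrm{OPT}=U^\star$ if $\Phi$ is satisfiable. The size and the construction time are at most $(Mm)^\beta2^{\beta M/m}$.*

*Proof.* Apply Lemma 2 with $\eta=1/m^2$, and use Lemmas 3 and 4 with $L\le3m$. The quantities $N$, $X$ and the number of variables are $O(Mm)$. Also $\ell\le9M/m+1$ and $\eta N=O(M/m)$. These give the size bound, and the construction takes time polynomial in that bound. ∎

**Theorem 1.** *Assume Gap-ETH. There is $\varepsilon_0>0$ such that, for every $p\ge1$, no $O(R^p)$-time algorithm for RAED-DCSB has error at most $(\varepsilon_0/p^2)\log T+O(1)$. In particular, no polynomial-time algorithm has error $o(\log T)$.*

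*Proof.* Suppose there is such an algorithm. Apply Lemma 5 with the constant $m=\max\{3,\lceil4\beta p/\delta\rceil\}$. For large $M$, the size and construction time are at most $2^{2\beta M/m}$. Constructing the instance and running the algorithm thus takes time $O(2^{\delta M/2})$. The error is at most
$$\frac{2\beta\varepsilon_0M}{p^2m}+O(1).$$
Since $m=O(p)$, we can choose $\varepsilon_0$ independently of $p$ so that this is less than $\gamma M/(2400m^3)$ for large $M$.

The algorithm then serves more than $U^\star-\gamma M/(2400m^3)$ users when $\Phi$ is satisfiable. By Lemma 5, it cannot do so when $\mathrm{unsat}(\Phi)\ge\gamma M$. This contradicts Gap-ETH. ∎

**Theorem 2.** *No polynomial-time algorithm for RAED-DCSB has error $O(1)$ unless P = NP. None has error $o(\log T/\log\log T)$ unless ETH fails.*

*Proof.* Lemma 5 with $m=M+2$ gives an instance of size polynomial in $M$. Its optimum is $U^\star$ if $\Phi$ is satisfiable, and at most $U^\star-1$ otherwise.

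To *stretch* an instance by an integer $s$, replace every slot by $s$ slots, each with the original harvest, and multiply all $\nu_u$ and $d_u$ by $s$. Both sides of (1) are linear between consecutive integers, so stretching preserves the sets that can be served.

Let $\lambda=\Gamma(T)+1$. Place $q$ copies of the instance one after another, shifting deadlines accordingly, with copy $i=0,\dots,q-1$ stretched by $\lambda^i$. The copies before copy $i$ harvest $\lambda^i-1$ units in total. At the end of each stretched slot, the contributions of copy $i$ to both sides of (1) are multiples of $\lambda^i$. Inherited energy is therefore too small to repair a violation, and a set can be served if and only if its part in each copy can.

The new instance has size $M^{O(q)}$, and its optimum is either $qU^\star$ or at most $qU^\star-q$. Constant $q$ proves the first claim.

For the second, take $q=\lceil M/\log^2M\rceil$. The size is $2^{O(M/\log M)}$, and the new frame satisfies $\log T/\log\log T=O(q)$. The algorithm would then decide 3SAT in time $2^{o(M)}$. ∎

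*Remark.* With several active channels, the integer program in [1] is slightly more permissive than our energy constraint, since it allows an overdraft of at most $U$ units. After stretching by $U+1$, such an overdraft is useless. So both theorems also hold for that program.

## IV. An Approximation Algorithm for *RAED-DCSB*

### A. Description of `ALG-DCSB`

Let $\Delta=\nu_{\max}/\nu_{\min}$. The algorithm first computes an optimal solution $x$ of the relaxation
$$\max\Big\{\sum_ux_u:\ x\in[0,1]^U,\ \sum_ux_ue_u(t)\le\Gamma(t)\ \text{for all }t\Big\}.$$
It divides the users into at most $1+\log\Delta$ *classes* of the form $P\le\nu_u<2P$, with $P=2^i\nu_{\min}$. A class whose mass $\sum x_u$ is at most 12 is discarded. Every other class is rounded in three steps.

**Step 1 (reserve energy).** Remove 12 units of mass from the users, in nondecreasing order of $r_u$. Let $r$ be the value of $r_u$ at which the removal stops, and let $x'$ be what remains. Keep only the users with $x'_u>0$. They all have $r_u\ge r$.

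**Step 2 (find two candidates per block).** *Block* $k$ consists of the remaining users with $\lfloor r_u/P\rfloor=k$. Their intervals $(r_u,d_u]$ lie in $(kP,(k+3)P]$ and all contain slot $(k+1)P$.

For a vector $y$ on the block, its *load* in slot $\tau$ is $\sum_{u:\,r_u<\tau\le d_u}y_u$, and its *energy* is $\nu(y)=\sum_u\nu_uy_u$. Let $x'_k$ be the restriction of $x'$ to the block. Let $\Pi_k$ be the polytope of vectors with entries in $[0,1]$ whose load in every slot lies between the floor and the ceiling of the load of $x'_k$.

Each column of the load matrix has consecutive ones. Such a matrix is totally unimodular [13], so $\Pi_k$ has 0/1 vertices.

Write the mass of $x'_k$ as $q_k+\varphi_k$, with $q_k$ an integer and $0\le\varphi_k<1$. Because of slot $(k+1)P$, every vertex selects $q_k$ or $q_k+1$ users. Let $y^0_k$ and $y^1_k$ be vertices of least energy of these two kinds, with $y^1_k=y^0_k$ if $\varphi_k=0$. Each is found by linear programming on a face of $\Pi_k$. Since $x'_k$ is a convex combination of vertices,
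$$(1-\varphi_k)\nu(y^0_k)+\varphi_k\nu(y^1_k)\le\nu(x'_k).\tag{8}$$
Put $\theta_k=\nu(y^1_k)-\nu(y^0_k)$. The two loads differ by at most one in each of $3P$ slots, so $|\theta_k|\le3P$.

**Step 3 (choose the candidates, as in [9]).** Start with $\chi=\varphi$ and scan the nonempty blocks in order. At each block, consider the scanned coordinates of $\chi$ that are still fractional. Move them to a vertex of the region in which they stay in $[0,1]$ and both $\sum\chi_k$ and $\sum\theta_k\chi_k$ are unchanged. At most two of them remain fractional.

After the scan, round the remaining fractional coordinates down. In block $k$, select the users of $y_k^{\chi_k}$.

### B. Performance of `ALG-DCSB`

**Lemma 6.** *In each class, the selected 0/1 vector $y$ satisfies $\sum y_u\ge\sum x_u-14$, and $\sum y_ue_u(t)\le\sum x_ue_u(t)$ for all $t$.*

*Proof.* This is clear for a discarded class. Otherwise, Step 1 loses 12 units of mass and Step 3 loses at most 2, which proves the first claim.

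Just after block $k$ is scanned, $\sum_{j\le k}\theta_j(\chi_j-\varphi_j)=0$. At most two of these coordinates change later. So this sum is at most $6P$ at the end.

Fix $t$ and let $Z=\sum_u(y_u-x'_u)e_u(t)$. This is the sum, over blocks and slots $\tau\le t$, of the load of $y$ minus the load of $x'$. Two kinds of blocks contribute.

- The blocks with $(k+3)P\le t$ have finished. By (8), each contributes at most $\theta_k(\chi_k-\varphi_k)$, for a total of at most $6P$.
- At most three blocks satisfy $kP<t<(k+3)P$. Each contributes at most $t-kP$, for a total of at most $3P+2P+P=6P$.

Thus $Z\le12P$. Also $Z\le3(t-r)^+$, because no remaining user is active before slot $r+1$ and at most three blocks are active in a slot. Hence $Z\le12\min\{P,(t-r)^+\}$.

Every user that lost mass in Step 1 has $r_u\le r$ and $\nu_u\ge P$, so $e_u(t)\ge\min\{P,(t-r)^+\}$. It follows that $\sum_u(x_u-x'_u)e_u(t)\ge Z$, which is the second claim. ∎

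**Theorem 3.** *`ALG-DCSB` runs in polynomial time and serves at least $\mathrm{OPT}-14(1+\log\Delta)$ users.*

*Proof.* Sum Lemma 6 over the classes. The selected set satisfies (1), and the relaxation has value at least OPT. The algorithm solves $O(U)$ linear programs of polynomial size. ∎

The schedule of Lemma 1 is non-preemptive, so Theorems 1–3 hold with or without preemption.

## V. The Case of a Constant Harvesting Rate

We now show that irregular energy arrivals are not the source of the hardness.

**Lemma 7.** *Given an instance, let $\mu=\max\{1,A_1,\dots,A_T\}$. For every $t$, add $\mu-A_t$ unit users with $\nu_u=1$ and $d_u=t$, and replace $A_t$ by $\mu$. Then OPT grows by exactly the number of added users.*

*Proof.* A set containing all the added users satisfies the new constraints (1) if and only if its original users satisfy the old ones. It suffices to show that some optimal set contains all the added users.

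Suppose an optimal set omits one. Insert it, and let $t$ be the first slot at which (1) fails. Every violation is by one unit. The added users alone never violate (1), so the set contains an original user $u$ with $e_u(t)\ge1$. Since $e_u$ is nondecreasing, removing $u$ restores (1). Repeating this exchange proves the lemma. ∎

In $P|pmtn|\sum U_j$, jobs of integer lengths $\nu_u\le d_u$ are available at time 0. They run on $\mu$ identical machines with preemption and migration, where $\mu$ is part of the input. The goal is to minimize the number of late jobs.

A set $\mathcal S$ of jobs can be completed on time if and only if $\sum_{u\in\mathcal S}e_u(t)\le\mu t$ for all integers $t\ge0$; see [7] and [6, Thm. 2.1]. This is (1) with $A_t=\mu$. The additive error is the same whether we count late or on-time jobs.

**Theorem 4.** *The problem $P|pmtn|\sum U_j$ has a polynomial-time algorithm with additive error at most $14(1+\log(\nu_{\max}/\nu_{\min}))$. The lower bounds of Theorems 1 and 2 hold for it, with unary input and under the same hypotheses. In particular, under Gap-ETH, no pseudo-polynomial algorithm has additive error $o(\log\nu_{\max})$.*

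*Proof.* When $\Gamma(t)=\mu t$, the linear programs of `ALG-DCSB` need constraints only at the times $r_u$ and $d_u$. So the algorithm is polynomial even for binary input.

Lemma 7 keeps $T$, gives size $O(R^2)$, and shifts OPT by a known amount. The proofs of Theorems 1 and 2 only compare the number of served users with a threshold, so they carry over after adjusting $\varepsilon_0$. The last claim follows from $\nu_{\max}\le T$. ∎

## VI. Conclusion

We studied the case of *RAED* in which the users of one EBS share only the battery. We showed that the exact single channel algorithm of [1] has no polynomial-time extension to this case unless P = NP. Rounding the linear relaxation loses $O(\log T)$ users, and under Gap-ETH this order cannot be improved in polynomial time, even at a constant harvesting rate.

The constant in Theorem 1 decreases with the exponent of the running time. It remains open whether error $\varepsilon\log T+O(1)$ is achievable in polynomial time for every fixed $\varepsilon>0$.
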